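# Stochastic Multi-Armed Bandits with Unrestricted Reward-Dependent Delays: A Sharp Factor of 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic multi-armed bandits in which each reward and its delay have an arbitrary joint distribution, delays may be infinite, and feedback carries no time stamps. Existing bounds for this model become trivial unless the bias caused by missing feedback falls below the gaps. We give a guarantee for every instance. The benchmark is the exact minimax regret $TV$ of an oracle that is told the distribution of everything observable. With no knowledge of the instance, our algorithm has regret $\frac43TV+O(\sqrt{KT\log T})$, plus an additive term for finite delays. When $V=0$, it also attains the classical logarithmic bound, plus the same term. The factor $4/3$ is a sharp threshold: for $K\ge3$ and any factor in $[1,4/3)$, the optimal remainder jumps to $\tilde\Theta(K^{1/3}T^{2/3})$.

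## 1 Introduction

In the stochastic Multi-armed Bandit problem (MAB), an agent learns which of $K$ arms is best from the rewards of its own pulls. In practice some rewards are reported late, others are never reported, and the reward itself often decides which. Patients leave a trial because of side effects. Customers who dislike a product do not answer the survey.

Lancewicki et al. (2021) modeled this with *reward-dependent delays*. Their algorithm OPSE bounds each mean by replacing the missing rewards first with zeros and then with ones. Its regret is $O(\mathcal R_T^{MAB}+\log(K)\,d(1-\Delta_{\min}/4))$. Here $\mathcal R_T^{MAB}=\sum_{i\ne i^*}\log(T)/\Delta_i$ is the usual bound in terms of the gaps $\Delta_i$, and $d(\cdot)$ is the largest delay quantile over the arms.

The model is unrestricted, but the guarantee needs almost all feedback to arrive. If two treatments differ by 2% and 3% of the patients drop out, the quantile is infinite. Some linear regret may then be unavoidable, since the data need not determine the best arm. This leaves a basic question: how much regret does the missing feedback force on a given instance, and how close to that amount can a learner get?

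The loss can be far larger than necessary. Let arm 1 be Bernoulli$(1/2)$ with immediate feedback. Let arm 2 always pay zero, and let its report be lost with probability $1/2+\omega$ and immediate otherwise. Whatever the lost rewards are, playing arm 1 costs at most $\omega$ per round. Yet with high probability OPSE eliminates neither arm, and it loses about $1/4$ per round, even when $\omega=0$.

### 1.1 Our contributions

Feedback that arrives within $\tau$ rounds confines each mean to an interval. Let $V(\tau)$ be the smallest per-round regret that a distribution over arms can guarantee given these intervals. We call $V$ the *ambiguity curve* of the instance. An oracle that knows the distribution of all feedback with delay at most $T$ has minimax regret exactly $TV(T)$ (Proposition 1).

**A guarantee for every instance.** One algorithm, which knows only $K$ and $T$, has regret $\frac43TV(\tau)+O(\sqrt{KT\log T}+\tau)$ for all $\tau$ simultaneously. If the curve reaches zero at $\tau_0$, its regret is $O(\mathcal R_T^{MAB}+\tau_0)$. This improves on the OPSE bound wherever that bound applies (Theorem 1).

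**The price of finite delays.** A second algorithm pays for finite delays only through the area under the ambiguity curve. No moment or quantile appears. This dependence is optimal up to logarithmic factors around every instance (Theorem 2).

**A sharp threshold.** For any factor below $4/3$, the remainder must be $\Omega(K^{1/3}T^{2/3})$ once $K\ge3$. Up to a logarithm, this remainder is attainable with factor 1 (Theorems 3 and 4).

**Summary and comparison of bounds.** In Table 1, "packet loss" means reward-dependent delays in $\{0,\infty\}$, for which $V$ is constant.

| | Lancewicki et al. (2021) | This paper |
|---|---|---|
| $V(\tau_0)=0$ | $O(\mathcal R_T^{MAB}+\log(K)\,d(1-\Delta_{\min}/4))$ | $O(\mathcal R_T^{MAB}+\tau_0)$ |
| Packet loss | trivial unless loss rates are below the gaps | $\frac43TV+\tilde O(\sqrt{KT})$ |
| General delays | trivial once the quantile exceeds $T$ | $\frac43TV(T)+\tilde O\big(\sqrt{KT}+\sum_{\tau\le T}(V(\tau)-V(T))\big)$ |
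| Packet loss, factor in $[1,\frac43)$, $K\ge3$ | none | remainder $\tilde\Theta(K^{1/3}T^{2/3})$ |

*Table 1: Regret bounds under reward-dependent delays.*

### 1.2 Related work

Joulani et al. (2013), Lancewicki et al. (2021) and Wu and Wager (2022) treat reward-independent delays. Vernade et al. (2017), Gael et al. (2020) and Schlisselberg et al. (2025) assume specific relations between reward and delay. Schlisselberg et al. (2026) study linear bandits with delay. Mahrooghi et al. (2024) allow outcomes missing not at random, and use an auxiliary variable to identify the means.

The closest recent work is Han (2026), who removes the dependence on the delay of the optimal arm. Those bounds require the optimistic bias of each suboptimal arm to fall below $c\Delta_i$ for some $c<1$. Han also shows that regret can be linear at $c=1$. We determine how large the linear term has to be. Neither set of upper bounds implies the other.

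The intervals are the selection bounds of Manski (1989). The one-shot problem that defines $V$ was solved by Manski (2007) for two treatments and by Stoye (2007) for many. Manski (2009) applies it to successive cohorts, and Montiel Olea et al. (2026) study decisions based on a given sample. In our setting the agent pays regret for each sample, which is the source of the factor $4/3$.

We use several known devices:

- counting arrivals late in a block of pulls (Pike-Burke et al., 2018; for reward-dependent delays, Han, 2026);
- shrinking bonuses before feedback arrives (Desautels et al., 2014);
- pessimism, to move estimation error onto the comparator (Jin et al., 2021);
- fast-growing batches (Perchet et al., 2016), and waiting between batches (Yang et al., 2023).

The quadratic inequality behind our constant also gives the $4/3$ of selfish routing (Roughgarden and Tardos, 2002).

## 2 Problem Setup and Background

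There are $K\ge2$ arms and a known horizon $T\ge2K$. An *instance* gives each arm $i$ a joint distribution of a reward $R_i\in[0,1]$ and a delay $D_i\in\{0,1,\dots\}\cup\{\infty\}$. In round $t$ the agent pulls an arm $i_t$, and an independent copy $(r_t,d_t)$ of $(R_{i_t},D_{i_t})$ is drawn. The report $(i_t,r_t)$ arrives at the end of round $t+d_t$. It contains neither $t$ nor $d_t$.

Let $\mu_i=\mathbb E R_i$, fix an optimal arm $i^*$, and let $\Delta_i=\mu_{i^*}-\mu_i$. The regret is $\mathcal R_T=\mathbb E\sum_{t\le T}\Delta_{i_t}$. Constants in $O(\cdot)$ are universal, and inequalities between vectors hold coordinatewise.

For real $\tau\ge0$ define
$$l_i(\tau)=\mathbb E[R_i\mathbb 1\{D_i\le\tau\}],\qquad u_i(\tau)=1-\mathbb E[(1-R_i)\mathbb 1\{D_i\le\tau\}].$$
The interval $[l_i(\tau),u_i(\tau)]$ contains $\mu_i$, has length $\Pr(D_i>\tau)$, and shrinks as $\tau$ grows. For vectors $l\le u$ and a distribution $p$ over arms, the worst-case regret of $p$ is
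$$f_{l,u}(p)=\max_{l\le\nu\le u}\Big(\max_j\nu_j-p\cdot\nu\Big)=\max_j\sum_{i\ne j}p_i(u_j-l_i).$$
The ambiguity curve is
$$V(\tau)=\min_p f_{l(\tau),u(\tau)}(p).$$
It is nonincreasing. It vanishes once the lower end of one interval is at least the upper ends of all the others. Playing the arm with the largest upper end shows that $V(\tau)\le\max_i\Pr(D_i>\tau)$, and $V$ can be much smaller than this.

Two instances *agree up to age $t$* if, for every arm, their distributions coincide on the event $\{D_i\le t\}$.

**Proposition 1.** *Fix an instance $I$ and an integer $1\le t\le T$. Over the instances that agree with $I$ up to age $t$, the minimax regret in the first $t$ rounds is exactly $tV(t)$. This remains true if all delays are required to be at most $t+1$.*

*Proof.* The first $t$ actions have the same distribution in all these instances. Let $p$ be the vector of expected pull fractions. An instance with means $\nu$ has regret $t(\max_j\nu_j-p\cdot\nu)$. Every $\nu$ between $l(t)$ and $u(t)$ is obtained by choosing the rewards on $\{D_i>t\}$, and these may be delivered with delay $t+1$. So the worst regret is $tf_{l(t),u(t)}(p)\ge tV(t)$. Sampling from a minimizer gives equality. ∎

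## 3 Competing with the Oracle

### 3.1 Diversifying with uncertain intervals

Imitating the oracle can be too expensive. Suppose arms 1 and 2 have intervals $[\frac12,\frac12]$ and $[\frac12-\omega,\frac12+\omega]$.

- If arm 3 has interval $[0,\frac12]$, the oracle splits evenly between arms 1 and 2 and pays $\omega/2$.
- If arm 3 has interval $[0,\frac12+\omega]$, arm 2 no longer offers protection. The oracle essentially plays arm 1 and pays about $\omega$.

Telling these cases apart takes order $\omega^{-2}$ pulls of arm 3, each of which may cost a constant. An agent that skips the test and gives weight $p_2$ to arm 2 pays $2(1-p_2)$ or $1+p_2$ times as much as the oracle. The best choice, $p_2=1/3$, gives $4/3$.

The next procedure attains this factor for any number of arms. It keeps the distributions that are within $4/3$ of minimax for the estimated intervals. Among them it picks the one with the largest guaranteed reward. The vector $\beta$ is an exploration bonus. Both steps are linear programs.

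> **Procedure 1: Diversify$(a,b,\beta)$**, for vectors $a\le b$ and $\beta\ge0$
>
> 1. Let $g(p)=f_{a,b}(p)-p\cdot\beta$, $\ v=\min_p g(p)$, and $z=v+\frac13\max\{v,0\}$.
> 2. Return a distribution $p$ that maximizes $p\cdot(a+\beta)$ subject to $g(p)\le z$.

**Lemma 1.** *Let $p=\mathrm{Diversify}(a,b,\beta)$. For every $u\ge b$ and every distribution $q$,*
$$f_{a,u}(p)-p\cdot\beta\ \le\ \tfrac43f_{a,u}(q)-\tfrac13\,q\cdot\beta+9\,q\cdot(u-b).$$

The error $u-b$ is weighted by the comparator $q$. An arm that the oracle never plays may therefore have an arbitrarily underestimated upper end, even if it is the best arm. The proof is in Appendix A.1.

### 3.2 Estimating intervals without time stamps

Recent pulls widen the intervals of OPSE, and without time stamps they cannot be excluded. We avoid this by measuring an arm either after a long pause or after a long uninterrupted run.

> **Procedure 2: Measure$(N)$**, for a plan $N\in\mathbb Z_{\ge0}^K$ of size $n=\sum_iN_i$
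>
> 1. Make two passes. In each, pull arm 1 for $N_1$ consecutive rounds, then arm 2 for $N_2$ rounds, and so on.
> 2. If $N_i>n/2$, call arm $i$ *heavy*. Set $w_i=\lceil n/4\rceil$. Its window is the last $w_i$ rounds of its first block.
> 3. Otherwise its window runs from round 1 of the game until just before its second block, which may be empty. Let $w_i$ be the number of its pulls in this window.
> 4. Summing over the rewards $r$ of arm $i$ that arrive in its window, set $\hat l_i=\frac1{w_i}\sum r$ and $\hat u_i=1-\frac1{w_i}\sum(1-r)$.
> 5. Clip both to $[0,1]$, replace $\hat u_i$ by $\max\{\hat u_i,\hat l_i\}$, and return $(\hat l,\hat u)$.

Our first plan always contains every arm, so $w_i\ge1$. Throughout, $L=160\ln T$.

**Lemma 2.** *With probability at least $1-4/T$, the following holds for every call. There are vectors $\bar l,\bar u$ such that*
$$l(n/4)\le\bar l\le\mu\le\bar u\le u(n/4),\qquad |\hat l_i-\bar l_i|,\ |\hat u_i-\bar u_i|\le\sqrt{L/(8w_i)}\quad\text{for all }i.$$

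The proof is in Appendix A.2.

### 3.3 Optimistic-Pessimistic Diversification

Let $S=\lfloor T/2\rfloor$. Define a grid $X_0<\dots<X_J=S$ by $X_{k-1}=\lfloor X_k/2\rfloor$, stopping when $K\le X_0<2K$. Set $n_0=X_0$, $n_k=X_k-X_{k-1}$ for $1\le k\le J$, and $n_{J+1}=0$.

> **Algorithm 3: Optimistic-Pessimistic Diversification (OPD)**
>
> Choose a plan $N$ of size $n_0$ with all $N_i\ge1$. Set $x\leftarrow N$ and $(\hat l,\hat u)\leftarrow\mathrm{Measure}(N)$.
>
> For each epoch $k=1,\dots,J$:
>
> 1. The *leader* is the heavy arm of the previous plan, if there is one.
> 2. Set $\sigma_i=0$ for the leader and $\sigma_i=\sqrt{L/x_i}$ for the other arms. Set $a=\hat l-2\sigma$, $b=\hat u-2\sigma$, $M_k=93n_{k+1}/n_k$, and $N\leftarrow0$.
> 3. Repeat $n_k$ times. Set $\beta_i=0$ for the leader and $\beta_i=M_k\sqrt{L/x_i}$ for the other arms. Draw an arm $A$ from $\mathrm{Diversify}(a,b,\beta)$, and increase $N_A$ and $x_A$ by one.
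> 4. Set $(\hat l,\hat u)\leftarrow\mathrm{Measure}(N)$.

Define the truncated mean delay
$$\bar d(\tau)=\int_0^\tau\max_i\Pr(s<D_i\le\tau)\,ds\ \le\ \tau .$$
It is zero under packet loss.

**Theorem 1.** *For every instance and every $\tau\ge0$, the regret of OPD satisfies*
$$\mathcal R_T\le\tfrac43\,TV(\tau)+O\big(\sqrt{KT\log T}+\bar d(\tau)\big).\tag{1}$$
*If the optimal arm is unique, then also, for every $\eta\in(0,1]$,*
$$\mathcal R_T\le\big(\tfrac43+\eta\big)TV(\tau)+O\big(\mathcal R_T^{MAB}/\eta+\bar d(\tau)\big).\tag{2}$$

The algorithm is given neither $\tau$ nor $\eta$. To compare with OPSE, let $d_i(\cdot)$ be the quantile function of $D_i$. The intervals separate, and $V$ vanishes, no later than
$$\tau_0=\max\Big\{\max_{i\ne i^*}d_i(1-\Delta_i/2),\ d_{i^*}(1-\Delta_{\min}/2)\Big\}.$$
So (2) implies the OPSE bound, with smaller quantiles and no $\log K$ factor. In the example from the introduction, it gives regret $O(\omega T+\log T)$.

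*Proof of Theorem 1 (sketch).* Apply Lemma 1 with $q$ equal to the oracle's distribution. The estimation error in an epoch is of order $q\cdot\sigma$ per draw. This is large only if the algorithm has neglected arms that $q$ uses. In that case those arms had large bonuses in the previous epoch, and the negative term $-\frac13q\cdot\beta$ of that epoch pays for the error. What remains is the sum of the collected bonuses, which is bounded as for UCB. Exempting the leader removes the optimal arm from this sum. The full proof is in Appendix A.3.

### 3.4 Following the ambiguity curve

Theorem 1 competes with a single age $\tau$. To follow the whole curve, we restart OPD with longer and longer waits. During each wait we play the solution of the previous run.

> **Algorithm 4: Phased OPD**
>
> In phase $m=0,1,\dots$, restart OPD with $S_m=2^mK$ and three changes.
>
> 1. The grid consists of the numbers $S_m2^{-e_j}$, where $e_0=0$ and $e_{j+1}=\min\{m,\lfloor3e_j/2\rfloor+1\}$ until $m$ is reached.
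> 2. No arm is ever declared the leader.
> 3. Before each call to Measure, add $\lceil S_m/H\rceil$ independent draws from $\varphi_{m-1}$ to the plan, without changing $x$.
>
> Here $H=O(\log\log T)$ is the largest number of grid points in a phase with $S_m\le T$. The distribution $\varphi_{-1}$ is uniform, and $\varphi_m=x/S_m$ at the end of phase $m$. If phase $m$ does not fit in the remaining rounds, sample from $\varphi_{m-1}$ until round $T$ instead.

**Theorem 2.** *For every instance, the regret of Phased OPD satisfies*
$$\mathcal R_T\le\tfrac43\,TV(T)+O\Big(\sqrt{KT\log T}+\log\log T\sum_{\tau=0}^{T}\big(V(\tau)-V(T)\big)\Big).$$

The proof is in Appendix A.4. To see that the bound is nearly tight, fix any instance $I$ and let $\Gamma=\max_{t\in\{1,\dots,T\}}tV(t)$. Consider all instances that, for some $t\le T$, agree with $I$ up to age $t$ and have no delay above $t+1$. Their curves lie below that of $I$, and $\sum_{\tau=0}^TV(\tau)\le1+\Gamma(1+\ln T)$. By Proposition 1 and Theorem 2, the minimax regret over this class lies between
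$$\Gamma\qquad\text{and}\qquad O\big(\Gamma\log T\log\log T+\sqrt{KT\log T}\big).$$
The lower bound holds even if $I$ is known. The upper bound uses no knowledge of $I$.

## 4 Below the Factor 4/3

### 4.1 Lower Bound

**Theorem 3.** *Let $K\ge3$ and $\eta\in(0,\frac13]$. For every algorithm there is a packet loss instance with Bernoulli rewards on which*
$$\mathcal R_T\ge\big(\tfrac43-\eta\big)TV+\tfrac16\,\eta^{4/3}(K-2)^{1/3}T^{2/3}.$$

The proof, in Appendix B.1, uses the example of Section 3.1 with $K-2$ copies of the third arm. Time stamps would not help, since every report is immediate. For fixed $K$ and $\eta$, these instances have $\mathcal R_T^{MAB}=O(T^{1/3}\log T)$. So a factor below $4/3$ is impossible in (2) as well as in (1).

### 4.2 Matching the oracle

**Theorem 4.** *There is an algorithm such that, for every instance and every $\tau\ge0$,*
$$\mathcal R_T\le TV(\tau)+O\big((K\log T)^{1/3}T^{2/3}+\bar d(\tau)\big).$$
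*For $K=2$ under packet loss, there is an algorithm with $\mathcal R_T\le TV+O(\sqrt{T\log T})$.*

The proof is in Appendix B.2. The second statement shows that Theorem 3 needs three arms.

Instances without delay have $V=0$ and minimax regret $\Omega(\sqrt{KT})$ (Auer et al., 2002b). Together with Theorems 1, 3 and 4, this determines the whole trade-off.

**Corollary 1.** *Fix $\rho\ge1$ and let $K\ge3$. Over packet loss instances,*
$$\inf_{\text{algorithms}}\ \sup_{\text{instances}}\big(\mathcal R_T-\rho\,TV\big)=\begin{cases}\tilde\Theta(K^{1/3}T^{2/3})&\text{if }\rho<4/3,\\[2pt] \tilde\Theta(\sqrt{KT})&\text{if }\rho\ge4/3,\end{cases}$$
*where $\tilde\Theta$ hides powers of $\log T$ and constants depending on $\rho$.*

## 5 Discussion

The ambiguity curve measures the regret that reward-dependent delays force on an instance. Up to the waiting cost, a learner can come within a factor $4/3$ of the oracle at the usual statistical rate. A better factor requires studying arms that the oracle never plays, and this changes the rate.

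Several questions remain. We do not know whether the $\log\log T$ factor in Theorem 2 is needed, or whether (2) holds with factor exactly $4/3$. Our algorithms guard against every value of the missing rewards. When independence or the cutoff condition of Han (2026) is known to hold, specialized algorithms can therefore do better. Finally, the threshold may depend on the structure of the action set, and it would be interesting to find it for linear and contextual bandits.

## Appendix A: Competing with the Oracle

### A.1 Proof of Lemma 1

Adding one constant to all coordinates of $a,b,u$ changes nothing. So assume $\max_ia_i=a_s=0$. For any distribution $\pi$, any $c\ge a$ and any arm $k$,
$$\sum_{i\ne k}\pi_i(c_k-a_i)=c_k-\pi_k(c_k-a_k)-\pi\cdot a.\tag{3}$$
Taking $k=s$ gives $f_{a,c}(\pi)\ge-\pi\cdot a\ge0$.

Let $j$ attain the maximum in $f_{a,u}(p)$, and set
$$h=u_j,\qquad e=u_j-b_j,\qquad Q=f_{a,u}(p)-p\cdot\beta,$$
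$$W=f_{a,u}(q),\qquad W'=W+q_jh,\qquad Y=q\cdot\beta,\qquad U=W-Y.$$
It suffices to prove $Q\le\frac43W-\frac13Y+9q_je$.

By (3), $h-p\cdot a\ge f_{a,u}(p)\ge-p\cdot a$, so $h\ge0$. Let $\Phi(\pi)=h-\pi\cdot(a+\beta)$. Then $Q\le\Phi(p)$, and $p$ minimizes $\Phi$ over $\{g\le z\}$. Also $Q\le g(p)+e$. Hence
$$Q\le z+e,\qquad\text{and}\qquad Q\le\Phi(\pi)\ \text{ whenever }g(\pi)\le z.\tag{4}$$
Since $v\le g(q)\le U\le W$ and $W\ge0$,
$$v\le U,\qquad z\le\tfrac43W-Y.\tag{5}$$

Obtain $q'$ from $q$ by moving the mass of arm $j$ to arm $s$. Then $q'\cdot a=q\cdot a+\kappa$, where $\kappa=-q_ja_j\ge0$. By (3) with $k=j$, we have $W\ge(1-q_j)h-q'\cdot a$. Therefore
$$h\le h-q'\cdot a\le W',\qquad f_{a,b}(q')\le\max\{W-\kappa,\ W'-e\}.\tag{6}$$
For the last inequality apply (3) with $c=b$. When $k\ne j$ we have $q'_k\ge q_k$, which gives the bound $W-\kappa$. When $k=j$ the bound is $b_j-q'\cdot a\le W'-e$.

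Let $p^0$ minimize $g$. Since $-p^0\cdot a\le f_{a,b}(p^0)$,
$$\Phi(p^0)\le h+v\le W'+v.\tag{7}$$

**Step 1: $Q\le W'+U/3$.**

If $v\le0$, then (4), (7) and (5) give $Q\le W'+v\le W'+v/3\le W'+U/3$. So assume $v>0$, in which case $z=\frac43v$.

If $e\le q_jh+Y$, then $Q\le z+e\le\frac43U+q_jh+Y=W'+U/3$. So assume $e>q_jh+Y$, that is, $W'-e<W-Y$.

We claim that some $\pi\in\{q,q'\}$ satisfies $\Phi(\pi)\le W'$ and $g(\pi)\le U$.

- If $\kappa\le q_j\beta_j$, take $\pi=q$. Then $g(q)\le U$, and $\Phi(q)=h-q'\cdot a+\kappa-Y\le W'$ by (6).
- If $\kappa>q_j\beta_j$, take $\pi=q'$. By (6), $\Phi(q')\le W'$ and $f_{a,b}(q')\le W-q_j\beta_j$. Since $q'\cdot\beta\ge Y-q_j\beta_j$, we get $g(q')\le U$.

If $U\le z$, then (4) gives $Q\le W'$, which suffices because $U\ge v>0$. Otherwise set $\alpha=(U-\frac43v)/(U-v)\in(0,1)$. By convexity,
$$g(\alpha p^0+(1-\alpha)\pi)\le\alpha v+(1-\alpha)U=z.$$
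So (4) and (7) give $Q\le W'+\alpha v$. Finally,
$$\frac U3-\alpha v=\frac{(U-2v)^2}{3(U-v)}\ge0 .$$

**Step 2.** Step 1 reads $Q\le\frac43W-\frac13Y+q_jh$, which proves the lemma if $h\le9e$. If $q_j\ge\frac19$, then (4) and (5) give $Q\le\frac43W-Y+9q_je$.

It remains to consider $q_j<\frac19$ and $e<h/9$. From $(1-q_j)h\le W$ we get $h\le\frac98W$. Hence $e\le\frac18W$ and $W'\le\frac98W$. By (6), both $g(q')$ and $\Phi(q')$ are at most $W'$.

If $W'\le z$, then (4) gives $Q\le W'\le z\le\frac43W-Y$. Otherwise $z\le\frac98W$. Averaging this bound with (5), with weights $\frac23$ and $\frac13$, gives
$$Q\le z+e\le\tfrac23\cdot\tfrac98W+\tfrac13\big(\tfrac43W-Y\big)+\tfrac18W=\tfrac{95}{72}W-\tfrac13Y\le\tfrac43W-\tfrac13Y.\qquad∎$$

### A.2 Proof of Lemma 2

We use the following inequality of Freedman (1975). Let $\xi_s$ be martingale differences with $|\xi_s|\le1$ and total conditional variance $\mathcal V$. Then
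$$\Pr\Big(\Big|\sum_s\xi_s\Big|\ge y,\ \mathcal V\le w\Big)\le2\exp\Big(-\frac{y^2}{2(w+y)}\Big).$$

Fix an arm $i$, an interval of rounds $B\subseteq[1,T]$, and an integer $w$ with $L/8\le w\le T$. Let $Z_s=r_s\mathbb 1\{i_s=i,\ s+d_s\in B\}$. Condition on the agent's randomness and on all earlier reward-delay pairs, observed or not. The conditional means of the $Z_s$ sum to
$$\Lambda=\sum_{s:\,i_s=i}\mathbb E[R_i\mathbb 1\{s+D_i\in B\}],$$
and their conditional variances sum to at most $\Lambda$. Take $y=\sqrt{Lw/8}\le w$. The event that $\Lambda\le w$ and $|\sum_sZ_s-\Lambda|\ge y$ has probability at most $2e^{-L/32}=2T^{-5}$.

The same holds with $1-r_s$ in place of $r_s$. Write $\Lambda'$ for the corresponding sum of conditional means. There are at most $2T^4$ such events, so with probability at least $1-4/T$ none occurs. Assume this from now on.

For a given call and arm, let $B$ be its window, and define $\bar l_i=\Lambda/w_i$ and $\bar u_i=1-\Lambda'/w_i$.

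Suppose $i$ is not heavy and $B=[1,t]$. The last $n-N_i\ge n/2$ rounds of $B$ contain no pull of $i$. Thus $\Lambda$ is a sum of $w_i$ terms $l_i(t-s)$ with $t-s\ge n/2$, and each lies in $[l_i(n/4),\mu_i]$.

Suppose $i$ is heavy. Then
$$\Lambda=\sum_{t\in B}\ \sum_{0\le d<t}\mathbb 1\{i_{t-d}=i\}\,\mathbb E[R_i\mathbb 1\{D_i=d\}].$$
Since $N_i\ge\lceil n/4\rceil+\lfloor n/4\rfloor$, the first indicator equals one for all $t\in B$ and $d\le n/4$. So each of the $w_i$ inner sums lies in $[l_i(n/4),\mu_i]$.

In both cases $l_i(n/4)\le\bar l_i\le\mu_i$. The same argument gives $\mu_i\le\bar u_i\le u_i(n/4)$. In particular $\Lambda,\Lambda'\le w_i$, so the error bounds hold when $w_i\ge L/8$. For smaller $w_i$ they are trivial after clipping. Since $0\le\bar l_i\le\bar u_i\le1$, the last step of Measure preserves them. ∎

### A.3 Proof of Theorem 1

Call the event of Lemma 2 the *good event*. In epoch $k\ge1$, let $\bar l,\bar u$ come from the previous call, and let $\epsilon_k=\sqrt{L/X_{k-1}}$. In that call a heavy arm had $w_i\ge n_{k-1}/4\ge X_{k-1}/8$. Every other arm had $w_i\ge x_i$, where $x$ is taken at the start of epoch $k$. Also $x_i\le X_{k-1}$. So on the good event:

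- the two estimates of the leader have error at most $\epsilon_k$;
- the estimates of any other arm have error at most $\sigma_i$, and $\sigma_i\ge\epsilon_k$.

Call epoch $k\ge1$ *unsettled* if $i^*$ is not its leader.

**Lemma 3.** *On the good event, let $p$ and $\beta$ be the distribution and bonus of any draw in epoch $k\ge1$. For every distribution $q$,*
$$p\cdot\Delta\le\tfrac43f_{\bar l,\bar u}(q)+p\cdot\beta-\tfrac13q\cdot\beta+31\,q\cdot\sigma+21\epsilon_k\mathbb 1\{k\text{ is unsettled}\}.$$

*Proof.* Write $\epsilon=\epsilon_k$, and first let $k$ be unsettled. Put $u_i=\bar u_i+\epsilon$. The error bounds give
$$\bar l_i-\epsilon-3\sigma_i\le a_i\le\mu_i+\epsilon\le u_i,\qquad0\le u_i-b_i\le2\epsilon+3\sigma_i.$$
Shifting all means by $\epsilon$ does not change the gaps, so $p\cdot\Delta\le f_{a,u}(p)$. Moreover $f_{a,u}(q)\le f_{\bar l,\bar u}(q)+2\epsilon+3q\cdot\sigma$. Lemma 1 now gives the claim, because $(\frac43+9)(2\epsilon+3q\cdot\sigma)\le21\epsilon+31q\cdot\sigma$.

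Now let $i^*$ be the leader. Then $\mu_{i^*}\le b_{i^*}+\epsilon$, and $\mu_i\ge a_i+\epsilon$ for $i\ne i^*$. So $\Delta_i\le b_{i^*}-a_i$ for these arms. By the definition of Diversify,
$$p\cdot\Delta\le f_{a,b}(p)\le z+p\cdot\beta\le\tfrac43f_{a,b}(q)-q\cdot\beta+p\cdot\beta.$$
For $j\ne i$ we have $b_j-a_i\le\bar u_j-\bar l_i+4\sigma_i$. Indeed, if $i$ is the leader, then $b_j\le\bar u_j-\epsilon$ and $a_i\ge\bar l_i-\epsilon$. Otherwise $b_j\le\bar u_j+\epsilon\le\bar u_j+\sigma_i$ and $a_i\ge\bar l_i-3\sigma_i$. Thus $f_{a,b}(q)\le f_{\bar l,\bar u}(q)+4q\cdot\sigma$, and the claim follows. ∎

From now on $x$ denotes the final counter. Let $G=x\cdot\Delta$ and $\Sigma=\sum_{i\ne i^*}x_i$. Each planned pull is made twice, and an odd last round is played arbitrarily. So $2\mathbb EG\le\mathcal R_T\le2\mathbb EG+1$. Also
$$\mathbb EG\le X_0+\mathbb E\sum_{\text{draws}}p\cdot\Delta,$$
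and the failure of the good event contributes at most $4$ to the last expectation. Fix a distribution $q$ attaining $V(\tau)$ and sum Lemma 3 over all draws. We bound the resulting terms in four groups, using $2X_{k-1}\le X_k\le3X_{k-1}$ and $n_{k+1}\le3n_k$.

**Comparator.** Let $\psi(s)=\max_i\Pr(s<D_i\le\tau)$. For all $s\ge0$ we have $l_i(s)\ge l_i(\tau)-\psi(s)$ and $u_i(s)\le u_i(\tau)+\psi(s)$. So in epoch $k$,
$$f_{\bar l,\bar u}(q)\le V(\tau)+2\psi(n_{k-1}/4).$$
Since $n_{k-1}/4\ge X_k/24$ and $\psi$ is nonincreasing,
$$\sum_{\text{draws}}f_{\bar l,\bar u}(q)\le SV(\tau)+2\int_0^S\psi(s/24)\,ds\le SV(\tau)+48\,\bar d(\tau).\tag{8}$$

**Cancellation.** Write $\sigma^k$ for the vector $\sigma$ in epoch $k$. Let $1\le k<J$, and suppose $i$ is not the leader of epoch $k$. Counters only grow, so every draw of that epoch has $\beta_i\ge M_k\sigma_i^{k+1}$. Hence
$$\sum_{\text{draws in epoch }k}\tfrac13q_i\beta_i\ \ge\ 31\,n_{k+1}q_i\sigma_i^{k+1}.\tag{9}$$
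This cancels the error term of arm $i$ in epoch $k+1$. Two kinds of error terms survive.

- Epoch 1 contributes at most $31n_1\sqrt L=O(K\sqrt L)$.
- An arm may lead epoch $k$ but not epoch $k+1$. Its counter exceeds $n_{k-1}/2\ge X_{k-1}/4$, so it contributes at most $62n_{k+1}\epsilon_k=O(\sqrt{LX_k})$. One of the two epochs is then unsettled.

**Bonuses.** In expectation, $p\cdot\beta$ can be replaced by the bonus $\beta_A$ of the drawn arm. Since $M_k\le279$, an arm $i\ne i^*$ collects at most $279\sum_{y=1}^{x_i}\sqrt{L/y}=O(\sqrt{Lx_i})$ in total. Arm $i^*$ collects $O(\sqrt{LX_k})$ in an unsettled epoch $k$, and nothing in other epochs.

**Unsettled epochs.** If $k$ is unsettled, at least half of the previous plan went to arms other than $i^*$. So $X_{k-1}\le4\Sigma$ and $X_k\le12\Sigma$. The terms still to be bounded are the leader changes, the bonuses of $i^*$, and the terms $21n_k\epsilon_k$. Each is $O(\sqrt{LX_k})$ for an epoch $k$ with $X_k\le12\Sigma$. The grid is geometric, so their sum is $O(\sqrt{L\Sigma})$.

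Both $\sqrt\Sigma$ and $K/2$ are at most $\sum_{i\ne i^*}\sqrt{x_i}$. Combining the four groups and applying Jensen's inequality,
$$\mathcal R_T\le\tfrac43TV(\tau)+O\Big(\bar d(\tau)+\sum_{i\ne i^*}\sqrt{L\,\mathbb Ex_i}\Big).$$
By Cauchy–Schwarz the sum is at most $\sqrt{KTL}$, which proves (1). The sum is also at most
$$\sqrt{\sum_{i\ne i^*}\frac L{\Delta_i}}\ \sqrt{\sum_{i\ne i^*}\Delta_i\,\mathbb Ex_i}\ \le\ \sqrt{160\,\mathcal R_T^{MAB}\,\mathcal R_T}.$$
Its contribution is therefore at most $\frac\eta3\mathcal R_T+O(\mathcal R_T^{MAB}/\eta)$. Rearranging and using $\frac43/(1-\frac\eta3)\le\frac43+\eta$ proves (2). ∎

### A.4 Proof of Theorem 2

Consider a completed phase $m$ with grid $X_0<\dots<X_J$. We have $X_0=K$, $X_J=S_m$ and $X_k\ge2X_{k-1}$. Since $e_j\ge j$ and $e_{j+1}\le\frac32e_j+1$,
$$\sum_{k<J}\frac{X_{k+1}}{\sqrt{X_k}}=\sqrt{S_m}\sum_{j<J}2^{-e_j+e_{j+1}/2}\le\sqrt{2S_m}\sum_{j\ge0}2^{-j/4}=O(\sqrt{S_m}).\tag{10}$$

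Padding and earlier phases preserve the lower bounds on $w_i$ used in Appendix A.3. So on the good event every arm has error at most $\sigma_i$, and Lemma 3 holds with all epochs unsettled. Every plan has size at least $S_m/H$. If $q$ attains $V(S_m/(4H))$, Lemma 2 therefore gives $f_{\bar l,\bar u}(q)\le V(S_m/(4H))$ in all epochs.

There is no leader, so (9) cancels all the terms $31q\cdot\sigma$ after epoch 1. The remaining terms are as follows.

- The error in epoch 1 is at most $31n_1\sqrt L\le31X_1\sqrt{KL/X_0}$.
- The term $21n_k\epsilon_k$ is at most $21X_k\sqrt{L/X_{k-1}}$.
- The bonuses collected in epoch $k<J$ total at most $2M_k\sqrt{KLX_k}\le372X_{k+1}\sqrt{KL/X_k}$. Epoch $J$ has no bonuses.

Epoch 0 and the failure of the good event add at most $K+4$. By (10), for a universal constant $C$,
$$\mathbb E[\varphi_m\cdot\Delta]\le\rho_m:=\tfrac43V\big(S_m/(4H)\big)+C\sqrt{KL/S_m}.$$

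In phase $m\ge1$, the pulls planned by OPD have average expected regret at most $\rho_m\le\rho_{m-1}$. All other pulls are drawn from $\varphi_{m-1}$. So the phase has average expected regret at most $\rho_{m-1}$. The same holds for a final phase that does not fit.

Phase $m$ lasts at most $2(2S_m+J+1)\le6S_m$ rounds. Hence every round $t$ in phase $m\ge1$ satisfies $t\le12S_m=24S_{m-1}$. It follows that
$$\mathcal R_T\le6K+\sum_{t=1}^T\Big(\tfrac43V\Big(\frac t{96H}\Big)+C\sqrt{\frac{24KL}t}\Big).$$
The curve $V$ is nonincreasing and constant between consecutive integers, so
$$\sum_{t=1}^T\Big(V\Big(\frac t{96H}\Big)-V(T)\Big)\le96H\sum_{\tau=0}^{T}\big(V(\tau)-V(T)\big).$$
Since $H=O(\log\log T)$, the theorem follows. ∎

## Appendix B: Below the Factor 4/3

### B.1 Proof of Theorem 3

An arm of *type* $[l,u]$ immediately reports 1 with probability $l$, immediately reports 0 with probability $1-u$, and otherwise never reports. Its mean is $u$ if the lost rewards equal one, and $l$ if they equal zero. Set
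$$\omega=\Big(\frac{\eta(K-2)}{16T}\Big)^{1/3}\le\frac14 .$$

In instance $I_0$, arm 1 has type $[\frac12,\frac12]$, arm 2 has type $[\frac12-\omega,\frac12+\omega]$, and the other arms have type $[0,\frac12]$. The lost rewards of arm 2 equal one, and all other lost rewards equal zero. The even mixture of arms 1 and 2 shows that $V\le\omega/2$.

For $k\ge3$, instance $I_k$ changes the type of arm $k$ to $[0,\frac12+\omega]$. The lost rewards of arm $k$ equal one, and all other lost rewards equal zero, including those of arm 2. Playing arm 1 shows that $V\le\omega$.

Let $T_i$ be the number of pulls of arm $i$. Choose $k\ge3$ to minimize $n=\mathbb E_0T_k$. The gaps in the two instances give
$$\mathcal R_T(I_0)\ge\omega(T-\mathbb E_0T_2)+\tfrac{K-2}2\,n,\qquad\mathcal R_T(I_k)\ge\omega\,\mathbb E_k[T+T_2-T_k].$$

The observations in $I_0$ and $I_k$ differ in distribution only on pulls of arm $k$. By the chain rule (Lattimore and Szepesvári, 2020, Lemma 15.1), the KL divergence between the two histories is $n$ times that of one pull, namely
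$$-\tfrac n2\ln(1-4\omega^2)\le4n\omega^2.$$
By Pinsker's inequality, their total variation distance is at most $\omega\sqrt{2n}$. Since $T+T_2-T_k\in[0,2T]$,
$$\mathcal R_T(I_k)\ge\omega(T+\mathbb E_0T_2-n)-2\omega^2T\sqrt{2n}.$$
Add the two bounds, use $\omega\le(K-2)/4$, and minimize over $n$:
$$\mathcal R_T(I_0)+\mathcal R_T(I_k)\ge2\omega T+\frac{K-2}4n-2\omega^2T\sqrt{2n}\ \ge\ 2\omega T-\frac{8\omega^4T^2}{K-2}=2\omega T-\frac{\eta\omega T}2.$$

The values of $(\frac43-\eta)TV$ in the two instances sum to at most $2\omega T-\frac32\eta\omega T$. So in one of them the regret exceeds this value by at least
$$\tfrac12\eta\omega T\ge\tfrac16\eta^{4/3}(K-2)^{1/3}T^{2/3}.\qquad∎$$

### B.2 Proof of Theorem 4

**General $K$.** Let $\theta=(KL/T)^{1/3}$. The bound is trivial if $\theta\ge1$. Otherwise use the grid and epoch 0 of OPD. In epoch $k\ge1$, plan $\lfloor\theta n_k/K\rfloor$ pulls of every arm. Draw the rest of the $n_k$ planned pulls from a minimizer $p$ of $f_{\hat l,\hat u}$, and call Measure.

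At the start of epoch $k$, each arm has been planned at least $\theta n_{k-1}/(2K)$ times. So on the good event all estimation errors are at most $\delta_k=\sqrt{2KL/(\theta n_{k-1})}$. Moving every endpoint by at most $\delta_k$ changes $f$ by at most $2\delta_k$. Hence, for every $q$,
$$p\cdot\Delta\le f_{\bar l,\bar u}(p)\le f_{\bar l,\bar u}(q)+4\delta_k.$$
Summing with (8) gives regret at most $TV(\tau)+O(\bar d(\tau)+K+\theta T+\sqrt{KLT/\theta})$, which is the stated bound.

**Two arms under packet loss.** Draw $\xi$ uniformly from $[0,1]$ once. Replace each lost reward of arm 1 by $\xi$ and each lost reward of arm 2 by $1-\xi$. Run UCB on the resulting non-delayed problem.

Let $A=u_1-l_2$ and $B=u_2-l_1$. If $A+B=0$, nothing is lost and the usual bound for UCB applies. Otherwise the difference between the two imputed means is $\gamma=\xi(A+B)-B$. It is uniform on $[-B,A]$, an interval that also contains $\mu_1-\mu_2$.

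Call the arm with the larger imputed mean *preferred*. If $A\le0$ or $B\le0$, the preferred arm is almost surely optimal. Otherwise its distribution is $(A,B)/(A+B)$, which minimizes $f_{l,u}(p)=\max\{p_2A,\ p_1B\}$. In either case, always playing the preferred arm has expected regret at most $TV$.

Given $\xi$, UCB pulls the other arm at most $\min\{T,\ C\ln T/\gamma^2\}$ times in expectation, for a universal constant $C$ (Auer et al., 2002a). Each such pull adds regret at most $|\mu_1-\mu_2|\le|\gamma|+A+B$. The density of $\gamma$ is $1/(A+B)$, so the added regret is at most
$$\sqrt{CT\ln T}+\int_{-\infty}^{\infty}\min\Big\{T,\frac{C\ln T}{y^2}\Big\}\,dy=5\sqrt{CT\ln T}.\qquad∎$$
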